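# On the shortest confidence intervals from one equivariant number per group

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $n=mk$ iid observations from $N(\theta,\sigma^2)$, with both parameters unknown, are held in $m\ge2$ groups of size $k\ge2$. When the groups cannot be pooled, Zhang and Fang recommend the $t$ interval built from the group means. We determine how far it can be shortened if each group still reports a single number, which may be any location-scale equivariant statistic. The criterion is the worst-case expected length in units of $\sigma$, among all confidence sets of a fixed level $1-\alpha$. Let $z=z_{1-\alpha/2}$. As $n\to\infty$, uniformly in $m$, the smallest relative excess over the known-variance length is asymptotic to $z/\sqrt{2n}-1/(2k)$ if $k\ge 2m/z^2$, and to $z^2/(4m)$ otherwise. In particular, two groups suffice to approach the known-variance length. The threshold also holds in an exact sense. The interval built from the means can be beaten whenever $k\ge 2m/z^2+5/2$. It is exactly optimal when $k\le(1-\varepsilon)2m/z^2$ and $m$ is large enough in terms of $\alpha$ and $\varepsilon$.

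## 1 Introduction

Let $X_1,\dots,X_m\in\mathbb R^k$ be groups whose $n=mk$ entries are iid $N(\theta,\sigma^2)$. With all the data one would use Student's interval, called the $n$-case interval in [1]. With only the group means $\overline X_1,\dots,\overline X_m$, one can use the $m$-case interval
$$
\overline X\pm t_{m-1,1-\alpha/2}\frac{S_m}{\sqrt m},\qquad S_m^2=\frac1{m-1}\sum_{j=1}^m(\overline X_j-\overline X)^2. \tag{1}
$$

Zhang and Fang [1] prove that the expected length of (1) decreases in $m$ for fixed $n$, an effect quantified earlier by Schmeiser [2]. The loss can be large: with two groups at level 95%, (1) is on average more than five times as long as the known-variance interval. Section 4 of [1] nevertheless presents (1) as the only option when the data are stored at $m$ locations and cannot be gathered. How much of this loss is forced by sending one number from each location?

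The messages must be restricted, since an arbitrary real number can encode a whole sample. We require only that a message transform like the data under a change of origin and unit. Means, quantiles, trimmed means and maxima all qualify. No invariance or unbiasedness is required of the final confidence set.

Our construction lets some groups add a small multiple of their standard deviation to their mean, while equally many subtract it. The shifts nearly cancel in the average, and a contrast of the messages estimates $\sigma$. Roughly, giving up a fraction $s$ of the information about $\theta$ buys $ns$ degrees of freedom. This suggests a relative excess length of $s/2+z^2/\{4(m+ns)\}$, where $z=z_{1-\alpha/2}$. We prove that the minimum of this expression over $s\ge0$ is asymptotically attained, and that no equivariant messages do better.

The closest optimality result we know is that of He and Lam [3]. They show that standard batching is asymptotically shortest among homogeneous, asymptotically unbiased intervals based on a fixed number of evaluations of the target functional. In our problem the reported statistic is itself a design choice, and this removes their Student barrier. Szabó, van der Vaart, Vuursteen and van Zanten [4] study testing from one real number per study, and exclude encodings by continuity and moment conditions. Bit-limited estimation with unknown variance is treated in [5, 6].

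Several ingredients are classical. Estimating location and scale from the sum and difference of two quantiles goes back at least to Mosteller [7]. Our lower bound begins with Pratt's testing approach to expected length [8] and a Hunt–Stein averaging argument [9]. Bounding the total Fisher information in a message is a familiar method in distributed estimation [10]. Here the two kinds of information must be converted into length with sharp constants.

Section 2 states the theorems and lemmas, and Section 3 proves them. Section 4 gives two extensions, Section 5 gives numerical examples, and Section 6 discusses what remains open.

## 2 Main Theorems

Fix $\alpha\in(0,1)$ and let $m,k\ge2$. Write $\phi,\Phi$ for the standard normal density and distribution function, and put
$$
d=m-1,\quad \nu=k-1,\quad z=z_{1-\alpha/2},\quad t=t_{d,1-\alpha/2},\quad \tau=\sqrt{1+t^2/d}.
$$
Let $\mu_r$ and $v_r=r-\mu_r^2$ be the mean and variance of $\chi_r$. Watson's bounds for the gamma function [11] give $v_r<1/2$ and $v_r\to1/2$.

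**Assumption 1.** Group $j$ reports $T_j=T_j(X_j)\in\mathbb R$, where $T_j$ is measurable and
$$
T_j(ax+b\mathbf 1)=aT_j(x)+b\qquad(a>0,\ b\in\mathbb R).
$$
The confidence set $C\subset\mathbb R$ is any jointly measurable function of the messages. The maps $T_j$ and $C$ may depend on a shared random seed independent of the data.

Such a procedure is *valid* if $\mathbb P_{\theta,\sigma}(\theta\in C)\ge1-\alpha$ for all $\theta,\sigma$. With $|C|$ denoting Lebesgue measure, its normalized length is
$$
\ell=\sup_{\theta,\sigma}\frac{\sqrt n}{\sigma}\,\mathbb E_{\theta,\sigma}|C|.
$$
Let $\ell^*(m,k)$ be the infimum of $\ell$ over valid procedures. The known-variance interval has normalized length $2z$. By the standard expansion $t=z+z(z^2+1)/(4d)+O(d^{-2})$, interval (1) has
$$
\ell_m=\frac{2t\mu_d}{\sqrt d}=2z\Big(1+\frac{z^2}{4m}+o(m^{-1})\Big)\qquad(m\to\infty). \tag{2}
$$

**Theorem 1.** *Under Assumption 1, as $n\to\infty$, uniformly over $m,k\ge2$ with $mk=n$,*
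$$
\frac{\ell^*(m,k)}{2z}=1+(1+o(1))\,e_{m,k},\qquad
e_{m,k}=\begin{cases}\dfrac z{\sqrt{2n}}-\dfrac1{2k},&k\ge 2m/z^2,\\[2mm] \dfrac{z^2}{4m},&k\le 2m/z^2.\end{cases}
$$
*The upper bound is attained by intervals whose coverage is exactly $1-\alpha$.*

The lower bound uses three lemmas, for which we first put the messages in a standard form. Let $Z_j=\sqrt k(\overline X_j-\theta)/\sigma$ and $R_j=|X_j-\overline X_j\mathbf 1|/\sigma$. Assumption 1 gives
$$
\sqrt k\,T_j=\sqrt k\,\theta+\sigma Y_j,\qquad Y_j=Z_j+c_jR_j,\qquad c_j=\sqrt k\,T_j\Big(\frac{X_j-\overline X_j\mathbf 1}{\sigma R_j}\Big).
$$
The variables $Z_j\sim N(0,1)$ and $R_j\sim\chi_\nu$ are all independent. The vector $c$ depends only on the seed and the directions of the residual vectors. It is therefore independent of $(Z,R)$, and its law is free of $(\theta,\sigma)$. The case $c=0$ corresponds to reporting the means.

Except in Lemma 1, we treat $c$ as fixed. Let $\Pi$ project $\mathbb R^m$ onto $\mathbf 1^\perp$, and set
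$$
U=m^{-1/2}\sum_jY_j,\qquad D=\Pi Y,\qquad s_j=\frac{c_j^2}{2+c_j^2},\qquad s=\frac1m\sum_js_j.
$$
The messages are equivalent to $(\sqrt n\theta+\sigma U,\ \sigma D)$. Let $f$ be the density of $(U,D)$ and $g_a$ the density of $aD$. For $\lambda>0$ and $0<a\le1$, put $\kappa=\lambda/a$, $L=g_a(D)/g_1(D)$, and
$$
V_a(c)=\iint\big(f(u,x)-\kappa g_a(x)\big)_+\,du\,dx=\mathbb E\int\big(f(u\mid D)-\kappa L\big)_+\,du.
$$

**Lemma 1.** *Every valid procedure satisfies $1-\alpha-\lambda\ell\le\mathbb E\min\{V_1(c),V_a(c)\}$.*

Define the convex function $\Psi(y)=\int(\phi(u)-y)_+\,du$. At $y=\phi(h)$ with $h>0$,
$$
\Psi(y)=2\Phi(h)-1-2h\phi(h),\qquad \Psi'(y)=-2h,\qquad \Psi''(y)=\frac2{h\phi(h)}. \tag{3}
$$
Put $\eta=1-a$ and $\delta^2=2\eta^2m(1+\nu s)$. Call a sequence of parameters $(m,k,c,a,\lambda)$ *regular* if $\delta\to0$, $\lambda\to\phi(z)$, and $k$ is either constant or tends to infinity. Then also $a\to1$ and $\kappa\to\phi(z)$.

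The next lemma bounds the gain from better knowledge of $\sigma$. The one after it bounds the accompanying loss for $\theta$.

**Lemma 2.** *Along a regular sequence, $L\to1$ in probability and*
$$
\mathbb E\Psi(\kappa L)\le\Psi(\kappa)+\big(\phi(z)/z+o(1)\big)\delta^2.
$$
*If $c=0$ and $m\to\infty$, this holds with equality.*

**Lemma 3.** *The quantity $\Lambda=\mathbb E\Psi(\kappa L)-V_a(c)$ is nonnegative. Along a regular sequence, there is $\gamma>0$ such that eventually $\Lambda\ge\gamma s$. If moreover $k\to\infty$ and $s\to0$, then $\Lambda\ge(z\phi(z)-o(1))s$.*

Theorem 1 does not decide whether (1) is exactly optimal for given $m$ and $k$. The next two theorems address this from the two sides of the threshold.

**Theorem 2.** *For any $m,k\ge2$, we have $\ell^*(m,k)<\ell_m$ provided that*
$$
\frac{\mu_\nu^2}{v_\nu}\cdot\frac{\tau-1}{\tau+1}>\frac{\mu_d^2}{d}. \tag{4}
$$
*In particular, this holds whenever $k\ge 2m/z^2+5/2$.*

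**Theorem 3.** *For every $\varepsilon\in(0,1)$ there is $m_0=m_0(\alpha,\varepsilon)$ such that*
$$
\ell^*(m,k)=\ell_m\qquad\text{whenever } m\ge m_0 \text{ and } 2\le k\le(1-\varepsilon)\,2m/z^2.
$$
*In this range, a valid procedure has $\ell>\ell_m$ if some $T_j$ differs from $\overline X_j$ with positive probability.*

To exclude even very small improvements, we need a form of Lemma 2 whose error vanishes with $c$. It uses the constants
$$
a=1/\tau,\qquad\lambda=\phi(0)a^m. \tag{5}
$$
As $m\to\infty$, these satisfy $\lambda\to\phi(z)$ and $\eta\sim z^2/(2m)$.

**Lemma 4.** *With the constants (5), if $m\to\infty$, $k=O(m)$ and $ms\to0$, then*
$$
\mathbb E\Psi(\kappa L)\le V_a(0)+\big(\phi(z)/z+o(1)\big)\,2\eta^2m\nu s.
$$

## 3 Proofs

Write $U=U_0+N$ and $D=\xi+B$, where
$$
U_0=m^{-1/2}\sum_j Z_j,\quad \xi=\Pi Z,\quad N=m^{-1/2}\sum_j c_jR_j,\quad B=\Pi\,(c_jR_j)_{j\le m}.
$$
Here $U_0$, $\xi$ and $(N,B)$ are independent. Hence, for any function $h\ge0$,
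$$
\mathbb P(|U|\le h(D))=\mathbb E F(h(D),N),\qquad F(h,x)=\Phi(h+x)+\Phi(h-x)-1. \tag{6}
$$
If $h$ is positively homogeneous of degree one, the interval $\overline T\pm h(\sigma D)/\sqrt n$ can be computed from the messages. Its coverage is (6), and its normalized length is $2\mathbb Eh(D)$.

**Proof of Lemma 1.** Assume $\ell<\infty$. Use the parameter $\omega=\sqrt n\theta$ and the set $C'=\sqrt nC$. A superscript $c$ denotes conditioning on $c$ and the seed. For $K\ge1$, put $r=\sqrt K$ and
$$
P_K(\sigma)=\frac1{2K}\int_{|\omega|\le K}\mathbb P^c_{\omega,\sigma}(\omega\in C')\,d\omega,\qquad
l_K(\sigma)=\frac1{2K\sigma}\int_{|\omega|\le K+2r}\mathbb E^c_{\omega,\sigma}|C'|\,d\omega.
$$
Fix $\sigma$ and $b\in\{1,a\}$. Let $f_\sigma$ be the density of $(\sigma U,\sigma D)$, and let $g^r(x)=\int_{|u|\le r}f_{b\sigma}(u,x)\,du$. For each value $(y,x)$ of the messages,
$$
\int_{C'(y,x)}f_\sigma(y-\omega,x)\,d\omega\le\int\Big(f_\sigma(u,x)-\frac\lambda{b\sigma}g^r(x)\Big)_+du+\frac\lambda{b\sigma}g^r(x)\,|C'(y,x)|.
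$$
Integrate over all $x$ and over $|y|\le K+r$, and divide by $2K$. The left side is then at least $P_K(\sigma)-\mathbb P^c(\sigma|U|>r)$. The first term on the right is at most 2 and tends to $V_b(c)$, by dominated convergence and a change of scale. The last term is at most $\lambda l_K(b\sigma)$. Thus
$$
P_K(\sigma)-\lambda l_K(b\sigma)\le V_b(c)+o(1)\qquad(K\to\infty),
$$
with an error bounded by 3.

For each $c$, choose the $b$ minimizing $V_b(c)$ and sum over $\sigma=1,a,\dots,a^{J-1}$. For either choice, the sum of the $l_K$ terms is at most $\sum_{i=0}^Jl_K(a^i)$. Taking expectations and letting $K\to\infty$ gives
$$
J(1-\alpha)-\lambda(J+1)\ell\le J\,\mathbb E\min\{V_1(c),V_a(c)\}.
$$
Divide by $J$ and let $J\to\infty$. ∎

**Proof of Lemma 2.** Put $b_j=1-\eta s_j$ and consider the map
$$
(Z_j,R_j)\longmapsto\big(aZ_j+(a-b_j)c_jR_j,\ b_jR_j\big).
$$
It sends $Y_j$ to $aY_j$. Let $\widetilde L_j$ be the likelihood ratio of the image law with respect to the original law, and let $\widetilde L=\prod_j\widetilde L_j$. Then $L=\mathbb E(\widetilde L\mid D)$.

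For $p=2,3,4$, write $A_p(x)=p+(1-p)x^2$. The likelihood ratio of $N(\mu,a^2)$ to $N(0,1)$ has $p$th moment
$$
a^{1-p}A_p(a)^{-1/2}\exp\{p(p-1)\mu^2/(2A_p(a))\}.
$$
Apply this given $R_j=r$, with $\mu=(a-b_j)c_jr/b_j$, and then integrate over $r$. Since $(a-b_j)^2c_j^2=2\eta^2s_j(1-s_j)$, we get
$$
\mathbb E\widetilde L_j^p=a^{1-p}A_p(a)^{-1/2}\;b_j^{\nu(1-p)}\Big[A_p(b_j)-\frac{2p(p-1)\eta^2s_j(1-s_j)}{A_p(a)}\Big]^{-\nu/2}. \tag{7}
$$
Now $(1-p)\log(1-x)-\frac12\log A_p(1-x)=p(p-1)x^2+O(x^3)$. Therefore, uniformly in $\nu$ and $c_j$,
$$
\log\mathbb E\widetilde L_j^p=p(p-1)\eta^2\{1+\nu s_j^2+\nu s_j(1-s_j)\}(1+O(\eta)).
$$
Summing over $j$ gives $\mathbb E\widetilde L^p=1+\binom p2\delta^2+o(\delta^2)$. Together with $\mathbb E\widetilde L=1$, this yields
$$
\mathbb E(\widetilde L-1)^2=(1+o(1))\delta^2,\qquad \mathbb E(\widetilde L-1)^4=o(\delta^2).
$$
In particular, $L\to1$ in probability.

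By (3) and the boundedness of $\Psi$, for each $\varepsilon>0$ there is $C_\varepsilon$ such that
$$
\Big|\Psi(\kappa x)-\Psi(\kappa)-\kappa\Psi'(\kappa)(x-1)-\frac{\phi(z)}z(x-1)^2\Big|\le\varepsilon(x-1)^2+C_\varepsilon(x-1)^4
$$
for all $x\ge0$ and all $\kappa$ close enough to $\phi(z)$. Hence $\mathbb E\Psi(\kappa\widetilde L)=\Psi(\kappa)+(\phi(z)/z+o(1))\delta^2$, and Jensen's inequality gives the stated bound.

If $c=0$, then $\mathbb EL^p=\{a^{1-p}A_p(a)^{-1/2}\}^d$. The same expansion then applies to $L$ itself, with $2\eta^2d=(1+o(1))\delta^2$ in place of $\delta^2$. ∎

**Proof of Lemma 3.** Let $f_j$ be the density of $Y_j$, and let $w_j(x)=\operatorname{Var}(Z_j\mid Y_j=x)$. The density $f_j$ is log-concave, being a convolution of log-concave laws. Differentiation gives $-(\log f_j)''=1-w_j$. The density $p(u)=f(u\mid D)$ is proportional to $\prod_jf_j(D_j+u/\sqrt m)$, so
$$
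0\le-(\log p)''(u)=1-\frac1m\sum_jw_j(D_j+u/\sqrt m)\le1. \tag{8}
$$

*Step 1: a comparison of densities.* Let $H_M(u)=u^2/2$ for $|u|\le M$ and $H_M(u)=M|u|-M^2/2$ otherwise. For $0\le r<1$, let $q_r$ be the density proportional to $\phi\exp(rH_M)$.

Fix $y>0$ and suppose $\{p>y\}$ is nonempty, say equal to $(u_0-h,u_0+h)$. Suppose also that
$$
-(\log p)''(u)\le1-r\qquad\text{for }|u-u_0|\le M. \tag{9}
$$
By (8) and (9), $p(u_0+u)/q_r(u)$ is log-convex, and it takes equal values at $\pm h$. It is thus at most this value on $[-h,h]$ and at least this value outside. Both densities integrate to one, so $p(u_0+\cdot)$ gives $[-h,h]$ no more mass than $q_r$ does. Consequently,
$$
\int(p-y)_+\le\int(q_r-y)_+. \tag{10}
$$
This also holds when $\{p>y\}$ is empty. Taking $r=0$ shows that $\int(p-y)_+\le\Psi(y)$ always, and so $\Lambda\ge0$.

The $r$-derivative of the right side of (10) is $\int_{q_r>y}(H_M-\int H_Mq_r)\,q_r$, which is continuous in $(r,y)$. As $M\to\infty$, its value at $(0,\phi(z))$ tends to $\frac12\int_{-z}^z(u^2-1)\phi(u)\,du=-z\phi(z)$. Given $\varepsilon\in(0,1)$, we can therefore choose $M$, $r_0\in(0,1)$ and a compact neighbourhood $\mathcal N\subset(0,\infty)$ of $\phi(z)$ such that
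$$
\int(q_r-y)_+\le\Psi(y)-(1-\varepsilon)z\phi(z)\,r\qquad(0\le r\le r_0,\ y\in\mathcal N). \tag{11}
$$

*Step 2: locating the window.* Since $p(u_0)>y$ and $p$ is a unimodal density, $p(u_0\pm3/y)\le y/3$. Log-concavity then gives $p(u_0+v)\le y\,3^{-y|v|/3}$ for $|v|\ge3/y$. So there is $M'$, depending only on $\varepsilon$ and $\mathcal N$, such that $\mathbb P(|U-u_0|>M'\mid D)\le\varepsilon$ whenever $y=\kappa L\in\mathcal N$ and $\{p>y\}$ is nonempty.

Put $K=M+M'$ and
$$
W_j=\inf_{|v|\le K}w_j(Y_j+v),\qquad \overline W=\frac1m\sum_jW_j.
$$
We have $D_j+u/\sqrt m=Y_j+(u-U)/\sqrt m$. Thus (9) holds if $\overline W\ge r$ and $|U-u_0|\le M'$. By Lemma 2, $\mathbb P(\kappa L\in\mathcal N)\to1$. Hence (10) and (11) imply
$$
\Lambda\ge(1-\varepsilon)z\phi(z)\,r\,\{\mathbb P(\overline W\ge r)-\varepsilon-o(1)\}\qquad(0\le r\le r_0). \tag{12}
$$
It remains to bound $\overline W$ from below. Only indices with $c_j\ne0$ matter, and for them
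$$
w_j(x)/s_j=\operatorname{Var}\big((2+c_j^2)^{1/2}R_j\mid Y_j=x\big).
$$

*Step 3: the case $k\to\infty$.* Put $\rho=\sqrt{\nu-1}$. The density of $R_j-\rho$ is proportional to $\exp\{-x^2+\psi_\nu(x)\}$, where
$$
\psi_\nu(x)=\rho^2\log(1+x/\rho)-\rho x+x^2/2,
$$
with $\psi_\nu=-\infty$ for $x\le-\rho$. We have $\psi_\nu(x)\le x^2/2$, and $\psi_\nu\to0$ locally uniformly.

Condition on $Y_j=c_j(\rho+x_1)+x_2$, where $|x_1|,|x_2|\le K_1$. Put $x_0=c_j(c_jx_1+x_2)/(2+c_j^2)$, so that $|x_0|\le2K_1$. Completing the square shows that $(2+c_j^2)^{1/2}(R_j-\rho-x_0)$ has conditional density proportional to
$$
\exp\big\{-v^2/2+\psi_\nu\big(x_0+v(2+c_j^2)^{-1/2}\big)\big\}\le\exp\{-v^2/4+\sqrt2K_1|v|+2K_1^2\}.
$$
By dominated convergence, its variance tends to 1, uniformly in $c_j,x_1,x_2$. The variables $R_j-\rho$ and $Z_j$ are tight, so $\mathbb E(1-W_j/s_j)_+\to0$ uniformly in $c_j\neq0$. Markov's inequality gives $\mathbb P(\overline W\ge(1-\varepsilon)s)\to1$.

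Take $r=\min\{r_0,(1-\varepsilon)s\}$ in (12). Since $s\le1$, this gives $\Lambda\ge\gamma s$ eventually. If $s\to0$, letting $\varepsilon\downarrow0$ gives the sharp bound.

*Step 4: constant $k$.* Condition on $Y_j=c_jx_1+x_2$, where $1\le x_1\le2$ and $|x_2|\le K+1$. Let $\pi_\nu$ be the $\chi_\nu$ density. The conditional density of $(2+c_j^2)^{1/2}(R_j-x_1)$ is proportional to
$$
\pi_\nu\big(x_1+v(2+c_j^2)^{-1/2}\big)\,\phi\big(x_2-c_jv(2+c_j^2)^{-1/2}\big).
$$
This function is bounded above everywhere and bounded away from zero on $[0,1]$, by constants depending only on $\nu$ and $K$. The normalized density is therefore uniformly bounded, so its variance is at least some $\gamma_K>0$.

Thus $W_j\ge\gamma_Ks_j$ on the event $E_j=\{|Z_j|\le1,\ 1\le R_j\le2\}$, whose probability $p_0>0$ does not depend on $K$. For $s>0$, the variable $\sum_js_j\mathbf 1_{E_j}/(ms)$ lies in $[0,1]$ and has mean $p_0$. Hence $\mathbb P(\overline W\ge\gamma_Kp_0s/2)\ge p_0/2$. Use (12) with $\varepsilon=p_0/4$ and $r=\min\{r_0,\gamma_Kp_0s/2\}$. ∎

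**Proof of Theorem 1.** It suffices to prove each bound along a further subsequence of any sequence with $n\to\infty$. So assume that $k$ is constant or tends to infinity.

*Lower bound.* Take $\lambda=\phi(z)$ and $\eta=\min\{z/\sqrt{2n},\ z^2/(2m)\}$. Then
$$
e_{m,k}=\eta-\eta^2m/z^2\in[\eta/2,\eta].
$$
By Lemma 1, it is enough to prove, for every sequence of vectors $c$, that
$$
\min\{V_1(c),V_a(c)\}\le1-\alpha-2z\phi(z)(1+e_{m,k})+o(\eta). \tag{13}
$$
If $s/\eta\to\infty$, Lemma 3 with $a=1$ gives $V_1(c)\le1-\alpha-2z\phi(z)-\gamma s$, which implies (13).

Otherwise we may assume $s=O(\eta)$. Then $\delta^2\le z^2(\eta+s)=O(\eta)$, so the sequence is regular. Lemma 2 and (3) give
$$
V_a(c)\le1-\alpha-2z\phi(z)(1+e_{m,k})+\Big[\frac{\phi(z)}z\,2\eta^2m\nu s-\Lambda\Big]+o(\eta).
$$
If $k\to\infty$, the bracket is at most $o(\eta)$ by Lemma 3, because $2\eta^2m\nu\le z^2$. If $k$ is constant, its first term is $O(\eta^2)$ and $\Lambda\ge0$. This proves (13).

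*Upper bound.* Put $\varrho=2m/(z^2k)$. For $\varrho\le1$ we have $e_{m,k}=(2\sqrt\varrho-\varrho)z^2/(4m)$. So if $\liminf\varrho\ge1$, interval (1) suffices by (2). We may therefore assume that $\varrho$ converges to a limit below 1. Then $k\to\infty$ and $e_{m,k}\asymp n^{-1/2}$. Set
$$
\beta=(z\sqrt{2n}-2m)^{1/2},\qquad p=\lfloor\sqrt{m/2}\rfloor,\qquad c_0=\frac{\beta}{\mu_\nu\sqrt{2p}}.
$$
Here $\beta^2\asymp\sqrt n$ and $c_0^2\asymp k^{-1/2}\to0$. Let $c_j=c_0$ for $j\le p$, $c_j=-c_0$ for $p<j\le2p$, and $c_j=0$ otherwise. Group $j$ reports
$$
T_j=\overline X_j+c_j\,|X_j-\overline X_j\mathbf 1|/\sqrt k. \tag{14}
$$

Put $\Delta=(2p)^{-1/2}\sum_{j\le p}(Y_j-Y_{p+j})$, so that $\mathbb E\Delta=\beta$ and $\operatorname{Var}\Delta=1+c_0^2v_\nu$. Let $\chi^2$ be the sum of squared deviations of the $Y_j$, $j>2p$, from their own average. Then $\chi$ is independent of $\Delta$ and has the $\chi_r$ law with $r=(m-2p-1)_+$. If $r=0$, set $\chi=\mu_0=0$. Define
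$$
W=\beta|\Delta|+2\mu_r\chi,\qquad H=W/\mathbb EW.
$$
The variable $H$ is a positively homogeneous function of $D$. Let $q$ be the $(1-\alpha)$-quantile of the continuous pivot $|U|/H$. The interval
$$
\overline T\pm q\,\sigma H/\sqrt n \tag{15}
$$
is computable from the messages, has coverage exactly $1-\alpha$, and has $\ell=2q$.

To bound $q$, let $J=\beta^2+2\mu_r^2=(1+o(1))z\sqrt{2n}$. We have $\mathbb EW\ge J$ and $\operatorname{Var}W\le(1+c_0^2/2)J$. Also $\mathbb EN=0$. Thus
$$
\operatorname{Var}H\le\frac{1+o(1)}{z\sqrt{2n}},\qquad \operatorname{Var}N=\frac{\beta^2v_\nu}{m\mu_\nu^2}=(1+o(1))\frac{\beta^2}{2n}.
$$
Both $H$ and $N$ are $O(n^{-1/4})$-Lipschitz functions of the standardized sample. Gaussian concentration gives $\mathbb E|H-1|^3+\mathbb E|N|^3=O(n^{-3/4})$.

The third derivatives of $F$ are bounded. Expanding at $(z,0)$, for $y=O(n^{-1/2})$,
$$
\mathbb EF\big(z(1+y)H,N\big)=1-\alpha+2z\phi(z)\Big(y-\frac{z^2}2\operatorname{Var}H-\frac12\operatorname{Var}N\Big)+o(n^{-1/2}).
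$$
Since $z/(2\sqrt{2n})+\beta^2/(4n)=e_{m,k}$, this eventually exceeds $1-\alpha$ when $y=(1+\varepsilon)e_{m,k}$, for any fixed $\varepsilon>0$. By (6), $q\le z\{1+(1+o(1))e_{m,k}\}$. ∎

We now turn to the exact statements.

**Proof of Theorem 2.** Use the constants (5) and put $q_0=t/\sqrt d$. Fix a unit vector $\mathbf e\perp\mathbf 1$ and a number $b$. For small $x$ and $q$ near $q_0$, use the messages (14) with $c=x\mathbf e$, and the half-width
$$
h(D)=q|D|+xb\langle D,\mathbf e\rangle\ge0.
$$
Let $P(x,q)$ be the coverage and $\ell(x,q)$ the normalized length. At $(0,q_0)$ we recover (1). By (6) and a Gaussian change of measure given $R$,
$$
\mathcal L(x,q):=P-\lambda\ell=\mathbb E\Big[\{F(h(\xi),N)-2\lambda h(\xi)\}\,e^{\langle B,\xi\rangle-|B|^2/2}\Big].
$$
This representation shows that $P$ and $\ell$ are smooth near $(0,q_0)$: derivatives of the integrands are bounded by a polynomial times $e^{|R||\xi|/2}$, which is integrable. The first $x$-derivatives of $P$ and $\ell$ vanish at $x=0$, by the symmetry $\xi\to-\xi$.

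Let $\rho=|\xi|$ and $\zeta(h)=2\Phi(h)-1-2\lambda h$. We use
$$
\mathbb E[\phi(q_0\rho)\rho^i]=\lambda a^{i-1}\mathbb E\rho^i,\qquad \mathbb E\rho=\mu_d,\quad\mathbb E\rho^2=d,\quad\mathbb E\rho^3=m\mu_d.
$$
In particular, $\partial_q\mathcal L(0,q_0)=\mathbb E[\rho\,\zeta'(q_0\rho)]=0$.

Now expand $\mathcal L(x,q_0)$ in $x$. By Gaussian integration by parts, the second-order term of the exponential contributes
$$
\tfrac12\mathbb E|B|^2\;\mathbb E[\zeta(q_0\rho)(\rho^2/d-1)]=\frac{q_0\mathbb E|B|^2}{2d}\,\mathbb E[\rho\,\zeta'(q_0\rho)]=0.
$$
Since $\mathbb EB=x\mu_\nu\mathbf e$ and $\mathbb EN^2=x^2v_\nu/m$, the coefficient of $x^2$ is
$$
\begin{aligned}
&\frac{b\mu_\nu}d\mathbb E[\rho^2\zeta'(q_0\rho)]+\frac{b^2}{2d}\mathbb E[\rho^2\zeta''(q_0\rho)]-\frac{v_\nu}m\mathbb E[q_0\rho\,\phi(q_0\rho)]\\
&\qquad=-\lambda\Big\{2b\mu_\nu(1-a)+\frac{b^2q_0a^2m\mu_d}d+\frac{q_0\mu_dv_\nu}m\Big\}.
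\end{aligned}
$$
Choose $b$ to maximize it. Using $q_0^2=\tau^2-1$, the maximum is
$$
\frac{\lambda q_0d\,v_\nu}{m\mu_d}\Big\{\frac{\mu_\nu^2}{v_\nu}\cdot\frac{\tau-1}{\tau+1}-\frac{\mu_d^2}d\Big\},
$$
which is positive under (4).

Since $\partial_qP>0$, the implicit function theorem gives $q(x)=q_0+O(x^2)$ with $P(x,q(x))=1-\alpha$. For small $x\ne0$ we then have $\mathcal L(x,q(x))>\mathcal L(0,q_0)$, that is, $\ell(x,q(x))<\ell_m$.

For the last assertion, note that $\mu_\nu^2/v_\nu>2k-3$, that $\mu_d^2<d$, and that
$$
\frac{\tau+1}{\tau-1}=\frac{(\tau+1)^2d}{t^2}\le\frac{2(\tau^2+1)d}{t^2}=\frac{4d}{t^2}+2\le\frac{4m}{z^2}+2.
$$
So $k\ge2m/z^2+5/2$ implies (4). ∎

**Proof of Lemma 4.** If $c=0$, then $f(u\mid D)=\phi(u)$ and $\mathbb E\Psi(\kappa L)=V_a(0)$. So assume $c\neq0$.

Given $R$, the vectors $D$ and $aD$ have laws $N(B,I_d)$ and $N(aB,a^2I_d)$. Let $\widehat L$ be the likelihood ratio of the second to the first, evaluated at $D$. Then $L=\mathbb E(\widehat L\mid D)$ and $\kappa\widehat L=\phi(0)e^{-(A+\Delta)/2}$, where
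$$
A=t^2|\xi|^2/d,\qquad \Delta=a^{-2}\big(2\eta\langle\xi,B\rangle+\eta^2|B|^2\big).
$$
Put $G(y)=\Psi(\phi(0)e^{-y/2})$. Then $V_a(0)=\mathbb EG(A)$, and Jensen's inequality gives $\mathbb E\Psi(\kappa L)\le\mathbb EG(A+\Delta)$.

By (3), $G'(y)=\sqrt{y_+}\,\phi(\sqrt{y_+})$. Hence $|G'(y)-G'(y_0)|\le|y-y_0|/\sqrt{y_0}$ for all real $y$ and all $y_0>0$. We may thus write
$$
G(A+\Delta)=G(A)+G'(A)\Delta+Q\Delta^2,\qquad|Q|\le A^{-1/2}.
$$

Let $\rho^2=\eta^2\nu|c|^2$. Since $ms\to0$, we have $|c|^2=(2+o(1))ms$, and so $\rho\to0$. The bound $|B|^2\le\sum_jc_j^2R_j^2$ gives $\eta^2\mathbb E|B|^2\le\rho^2$ and, by Minkowski's inequality, $\mathbb E(\eta|B|)^8=O(\rho^8)$. Since $\xi$ is independent of $B$,
$$
\mathbb E\Delta^2=4\eta^2\mathbb E|B|^2+o(\rho^2),\qquad\mathbb E\Delta^4=O(\rho^4).
$$
Also $A\to z^2$ and $\Delta\to0$ in probability, and $\mathbb EA^{-2}$ is bounded for large $m$. Therefore $Q\to G''(z^2)/2$ in $L^2$.

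The term linear in $\xi$ contributes nothing to $\mathbb E[G'(A)\Delta]$, by symmetry. Using the Cauchy–Schwarz inequality for the remainder, we get
$$
\mathbb EG(A+\Delta)-\mathbb EG(A)=\{G'(z^2)+2G''(z^2)\}\,\eta^2\mathbb E|B|^2+o(\rho^2).
$$
The expression in braces equals $\phi(z)/z$, and $\rho^2=(2+o(1))\eta^2m\nu s$. ∎

**Proof of Theorem 3.** Use the constants (5). At $c=0$ we have $\kappa L=\phi(h)$ with $h=t|D|/\sqrt d$, and $\mathbb E(hL)=a\mathbb Eh$. Hence
$$
V_a(0)=\mathbb E[2\Phi(h)-1-2h\kappa L]=1-\alpha-\lambda\ell_m.
$$
By Lemma 1, both assertions follow if, in the stated range,
$$
\min\{V_1(c),V_a(c)\}<V_a(0)\qquad\text{for every }c\ne0. \tag{16}
$$

Suppose (16) fails along a sequence with $m\to\infty$. Pass to a subsequence on which $k$ is constant or tends to infinity, and on which $ms$ converges in $[0,\infty]$.

If $ms\to\infty$, Jensen's inequality gives $V_a(0)\ge\Psi(\kappa)=\Psi(\lambda)-O(1/m)$. Lemma 3 with $a=1$ gives $V_1(c)\le\Psi(\lambda)-\gamma s$. So (16) eventually holds, a contradiction.

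If $ms$ has a finite limit, then $\delta^2=O(1/m)$ and the sequence is regular. We claim that
$$
\mathbb E\Psi(\kappa L)\le V_a(0)+\frac{\phi(z)}z\,2\eta^2m\nu s+o(s).
$$
When the limit is zero, this follows from Lemma 4 and $\eta^2m\nu=O(1)$. When it is positive, apply Lemma 2 at $c$ and at $0$, and note that the errors are $o(1/m)=o(s)$. Since $\eta\sim z^2/(2m)$, the claim gives
$$
V_a(c)-V_a(0)\le\frac{z^2\nu}{2m}\,z\phi(z)\,s-\Lambda+o(s).
$$
If $k$ is constant, Lemma 3 bounds the right side by $-\gamma s+o(s)$. If $k\to\infty$, it bounds it by $-\varepsilon z\phi(z)s+o(s)$. As $s>0$, we again obtain (16), a contradiction. ∎

## 4 Extensions

#### Situation 1: some groups report a measure of spread

Suppose that a fixed set of groups instead report statistics with $T_j(ax+b\mathbf 1)=aT_j(x)$, such as a standard deviation or a range. The lower bounds in Theorems 1 and 3 still hold.

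If all groups do this, the law of $C$ is free of $\theta$, and validity forces $\mathbb E|C|=\int\mathbb P(\theta\in C)\,d\theta=\infty$. Otherwise let $I\ne\emptyset$ be the set of the remaining groups. Condition on the seed and all residual directions. For $j\notin I$, the message is then a function of $\sigma R_j$, and we may give the centre $\sigma R_j$ itself.

For $j\notin I$, put $s_j=1$ and $w_j\equiv1$. Let $U$ be $\sqrt m$ times the average of $(Y_j)_{j\in I}$. Let $D$ consist of the residuals from that average together with $(R_j)_{j\notin I}$. Lemma 1 is unchanged. Formula (8) still holds, and hence so does Lemma 3. In Lemma 2, use $(Z_j,R_j)\mapsto(aZ_j,aR_j)$ for $j\notin I$, which gives (7) with $s_j=1$. Lemma 4 is needed only when $ms\to0$, which excludes such groups.

#### Situation 2: non-normal observations

Fix $m\ge2$, let $k\to\infty$, and let the observations be iid from a fixed law with variance $\sigma^2>0$ and a finite fourth moment. Use (15) with its normal-theory constants, for which $q\to z$ and $\mathbb EW\sim\beta^2$.

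Since $|R_j-\sqrt\nu|\le|R_j^2-\nu|/\sqrt\nu$, we have $\mathbb E(R_j-\mu_\nu)^2=O(1)$. As $\sum_jc_j=0$, $c_0\to0$ and $\beta\to\infty$, it follows that $N\to0$ and $H\to1$ in $L^1$. By the central limit theorem, the coverage of (15) tends to $1-\alpha$. Its expected length is asymptotic to $2z\sigma/\sqrt n$.

## 5 Numerical Examples

We take $n=420$ and $\alpha=0.05$, as in the first two simulations of [1]. The figures below come from formulas and not from simulation.

### 5.1 Example 1

Let $m=2$ and $k=210$. Interval (1) has $\ell_2\approx20.28$, while the $n$-case interval has normalized length about $3.93$. Use (14) with $c_1=-c_2=\sqrt{0.1}$, and report
$$
\frac{T_1+T_2}2\pm0.17\,|T_1-T_2|.
$$
Put $\Delta=(Y_1-Y_2)/\sqrt2$ and $q=0.34$. Noncoverage implies that one of $q\Delta\pm U$ is negative. Each of $(q\Delta\pm U)/\sqrt{1+q^2}$ is a standard normal variable plus an independent variable with mean above $2.078$ and variance below $0.05$. Since $|\Phi''|\le\phi(1)$, the noncoverage probability is at most
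$$
2\Phi(-2.078)+0.05\,\phi(1)<0.05.
$$
Also $\mathbb E\Delta^2\le42.8$, so $\ell=2q\,\mathbb E|\Delta|<4.45$. With the same number of messages, the expected length falls by a factor of more than $4.5$.

### 5.2 Example 2

The simple condition in Theorem 2 holds for every divisor $m$ of 420 with $2\le m\le21$. For $m=28$, the two sides of (4) are about $0.997$ and $0.982$. Thus (1) can be strictly improved for every divisor from 2 to 28. The asymptotic threshold is $m=z\sqrt{n/2}\approx28.4$.

## 6 Discussion

For iid normal data and equivariant messages, the right number to report changes at $k\approx2m/z^2$, or about $0.52m$ at level 95%. With many groups below this size, the recommendation of [1] is exactly optimal. With larger groups, shifted means are better. When $m=o(\sqrt n)$, the unavoidable relative excess length is asymptotic to $z/\sqrt{2n}$, whatever the number of groups.

The improved intervals use independence within groups. We make no claim about their coverage under the correlated model of [1], where (1) remains valid. The constant $m_0$ in Theorem 3 comes from a subsequence argument and is not explicit. We have not determined whether (4) is necessary as well as sufficient for an improvement at every finite $m$ and $k$.
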